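\documentclass[11pt,leqno]{article}
\usepackage{amssymb,amsmath,amsthm,natbib}
\usepackage[margin=1.15in]{geometry}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\d{\mathrm{d}}
\newcommand{\cdist}{\stackrel{d}{\rightarrow}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{\bf A short proof of the scaling limit for normalised generalised gamma clustering dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{.8\textwidth}
\footnotesize\noindent
Normalised generalised gamma priors give rise to a birth-and-death chain that models the number of clusters in an evolving sample. Ruggiero and Sordello identified its scaling limit as a diffusion whose drift is infinite at the origin. We give a short proof of their theorem, for all parameter values and all initial laws, including those that charge the origin. An explicit change of variable makes the drift and the variance of the limit globally Lipschitz. A discrete version of the same change then reduces the convergence to the computation of two moments. Neither boundary classification nor semigroup theory is needed. The proof also covers the chain defined by the exact urn weights.
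\end{minipage}
\end{center}

\section{Introduction}

A sample from a discrete random probability measure contains ties, and Bayesian nonparametric mixture models use these ties to group the data. Under a normalised generalised gamma prior of index $\alpha\in(0,1)$, the number of groups in a sample of size $n$, divided by $n^{\alpha}$, converges to a positive random variable called the $\alpha$-diversity \citep{LMP07}.

When the sample evolves in time, the $\alpha$-diversity is replaced by a process. \cite{RS16} update the sample by a Moran scheme and approximate the number of groups by a birth-and-death chain. Their main result, Theorem 3.3 of that paper, is that the rescaled chain converges to the solution of
\begin{equation}\label{sde}
\d S(t)=\frac{\beta}{S(t)^{1/\alpha}}\,\d t+\sqrt{2\alpha S(t)}\,\d B(t),
\end{equation}
where $\beta>0$ and $B$ is a standard Brownian motion. The difficulty lies at the origin, where the drift is infinite and the process is allowed to start. Their proof, the only one we know of, classifies both boundaries by Feller's integral tests, applies a generation theorem to obtain a Feller semigroup, and then passes from generators to semigroups and from semigroups to paths. It relies on a uniform convergence of generators which needs a correction near the origin; see the end of Section~\ref{sec:main}.

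Here we remove the singularity before taking the limit. If $\mu$ is the drift in \eqref{sde}, then in the coordinate
\[
y=\int_0^s\frac{\d x}{1+\mu(x)}
\]
the diffusion has Lipschitz drift and Lipschitz variance. We relabel the states of the chain so that it has the matching drift by construction. A one-line maximum principle shows that the two coordinates agree asymptotically, and the textbook diffusion approximation for regular coefficients finishes the proof. The convergence argument treats the origin like any other point, and it uses no scale function, speed measure, generator domain or hitting time estimate.

Related limits were studied by \cite{RWF13} for normalised inverse-Gaussian priors and by \cite{R14} for Pitman--Yor priors. The general devices used below are classical. Turning a drift of order $x^{-\rho}$ into a constant by the power $x^{1+\rho}$ is familiar from squared Bessel processes and from the problem of \cite{L62}; see \cite{MW10}, Section 4. Our coordinate behaves like such a power near the origin. Regularising an equation by a change of variable is the method of \cite{Z74}, and letting the change depend on $n$ is a form of the perturbed test function method \citep{K84}. See also \cite{S63}, who treats limits of birth-and-death chains through scale and speed. Our contribution is the particular coordinate above and the short comparison with its discrete version.

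\section{Preliminaries on diffusion approximations}

We write $\cdist$ for convergence in distribution, taken for processes in the Skorohod space. All limits below have continuous paths. For step processes whose jumps vanish uniformly, this convergence is then the same as that of the linear interpolations in the space $C_{[0,\infty)}(\R)$ of continuous paths, with the locally uniform topology. Convergence of step processes in a space of continuous paths is meant in this sense.

Let $a:\R\to[0,\infty)$ and $b:\R\to\R$ be globally Lipschitz, and consider
\begin{equation}\label{regular}
\d Y(t)=b(Y(t))\,\d t+\sqrt{a(Y(t))}\,\d B(t).
\end{equation}
We use two textbook facts.

\begin{itemize}
\item[(F1)] For any $Y(0)$ independent of $B$, equation \eqref{regular} has a strong solution defined for all $t\ge0$, which is unique pathwise and in law.

\item[(F2)] Let $h_n>0$ tend to $0$, let $Y_n$ be a Markov chain on a finite set $E_n\subset\R$, and let $\Delta_n(y)$ be its one-step increment from the state $y$. Suppose that for every $r>0$, uniformly over $y\in E_n\cap[-r,r]$,
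\[
\frac{\E[\Delta_n(y)]}{h_n}=b(y)+o(1),\qquad
\frac{\E[\Delta_n(y)^2]}{h_n}=a(y)+o(1),\qquad
\|\Delta_n(y)\|_\infty=o(1).
\]
If $Y_n(0)\cdist Y(0)$, then $Y_n(\lfloor\cdot/h_n\rfloor)\cdist Y(\cdot)$.
\end{itemize}

Fact (F1) is the theorem of \cite{YW71}, which applies because $\sqrt a$ is $\frac12$-H\"older and both coefficients grow at most linearly. Fact (F2) is a special case of the Stroock--Varadhan theorem; see \cite{D96}, Section 8.7, or \cite{EK86}, Theorem 7.4.1 and Corollary 7.4.2. Neither applies to \eqref{sde} as it stands.

\section{The cluster chain and its scaling limit}\label{sec:main}

Fix $\alpha\in(0,1)$ and $\beta>0$. The chain $K_n(\cdot)$ of \cite{RS16}, equation (12), takes values in $\{1,\dots,n\}$. From $k$ it moves to $k+1$ with probability $u_k$, moves to $k-1$ with probability $d_k$, and otherwise stays at $k$. Here $u_n=d_1=0$, and in the remaining cases
\begin{equation}\label{chain}
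\begin{aligned}
u_k&=\min\Big\{1,\ \Big(1-\frac{\alpha k}{n}\Big)\Big(\frac{\alpha k}{n-1}+\frac{\beta}{k^{1/\alpha}}+o(n^{-1})\Big)\Big\},\\
d_k&=\max\Big\{0,\ \frac{\alpha k}{n}\big(n-1-\alpha(k-1)\big)\Big(\frac{1-\beta(k-1)^{-1/\alpha}}{n-1}+o(n^{-2})\Big)\Big\}.
\end{aligned}
\end{equation}
The dependence on $n$ is suppressed, and we set $s_k=k/n^\alpha$. In \eqref{chain} and throughout this section, asymptotic statements are for $n\to\infty$, uniformly over $s_k\le R$, for each fixed $R$. Weaker readings of the remainders in \eqref{chain} are covered in Section~\ref{sec:exact}.

The next lemma contains all that we need about the transition probabilities.

\begin{lemma}\label{lem:rates}
The probabilities \eqref{chain} satisfy
\begin{equation}\label{rates}
n^{1-\alpha}d_k=\alpha s_k+o(1),\qquad\quad
0<\frac{1}{n(u_k-d_k)}=\frac{s_k^{1/\alpha}}{\beta}+o(1).
\end{equation}
\end{lemma}

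\begin{proof}
Put $c_k=\frac{\alpha k}{n-1}(1-\frac{\alpha k}{n})$, and note that $c_k=o(1)$ and $n^{-1}=O(k^{-1/\alpha})$. For $k\ge2$, the value of $d_k$ before truncation is
\[
c_k\Big(1-\frac{1-\alpha}{n-\alpha k}\Big)\Big(1-\frac{\beta}{(k-1)^{1/\alpha}}+o(n^{-1})\Big),
\]
and truncation can only bring it closer to $c_k$. Hence $d_k=c_k(1+O(k^{-1/\alpha}))$, which is trivially true for $k=1$ as well. This gives the first claim, since $n^{1-\alpha}c_k=\alpha s_k(1+o(1))$ and $s_kk^{-1/\alpha}\le n^{-\alpha}$. It also gives $d_k=c_k+o(k^{-1/\alpha})$, while $u_k=\min\{1,c_k+(\beta+o(1))k^{-1/\alpha}\}$. Therefore
\[
u_k-d_k=\min\big\{1-o(1),\ (\beta+o(1))k^{-1/\alpha}\big\},
\]
and the second claim follows from $k^{1/\alpha}/n=s_k^{1/\alpha}$.
\end{proof}

We now introduce the change of variable. For $s\ge0$ let
\[
G(s)=\frac{s^{1/\alpha}}{\beta+s^{1/\alpha}},\qquad \Phi(s)=\int_0^sG(x)\,\d x .
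\]
Then $\Phi$ is an increasing bijection of $[0,\infty)$. As $1/\alpha>1$, the derivative $G'$ is bounded and continuous on $[0,\infty)$, with $G'(0)=0$. For $s>0$,
\begin{equation}\label{identities}
\beta s^{-1/\alpha}G=1-G,\qquad \alpha sG'=G(1-G).
\end{equation}
Define $a$ and $b$ on $[0,\infty)$ by
\begin{equation}\label{ab}
a(\Phi(s))=2\alpha sG(s)^2,\qquad b(\Phi(s))=1-G(s)^2,
\end{equation}
and extend them continuously by $a=0$ and $b=1$ on $(-\infty,0)$. Both are globally Lipschitz, because the derivatives
\[
a'(\Phi(s))=2\alpha G+4G(1-G),\qquad b'(\Phi(s))=-2G'
\]
are bounded over $s>0$.

By a solution of \eqref{sde} we mean a continuous, adapted, nonnegative process which satisfies the equation in integral form, with a finite drift integral. In particular, a solution is positive at almost every time.

\begin{proposition}\label{prop:sde}
If $S(\cdot)$ solves \eqref{sde}, then $\Phi(S(\cdot))$ solves \eqref{regular} with coefficients \eqref{ab}. For every $S(0)\ge0$ independent of $B$, equation \eqref{sde} has exactly one solution, and $S(t)>0$ for all $t>0$ almost surely.
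\end{proposition}

\begin{proof}
Extended by zero, $\Phi$ is of class $C^2$ on $\R$. By It\^o's formula and \eqref{identities}, $\Phi(S)$ has drift $(1-G)+G(1-G)=1-G^2$ and diffusion coefficient $\sqrt{2\alpha S}\,G$, with $G=G(S)$. This proves the first assertion, and uniqueness follows from (F1).

For existence, let $Y$ solve \eqref{regular} from $\Phi(S(0))$. On any time interval where $Y\le0$, it increases at unit speed. So $Y\ge0$, and $Y$ is positive at arbitrarily small rational times. Put $S=\Phi^{-1}(Y)$. As long as $S>0$, It\^o's formula reverses the computation above and gives \eqref{sde}, so that $1/S$ has drift $(2\alpha-\beta S^{-1/\alpha})/S^2$. This is bounded above by a constant $C$. By optional stopping, on $\{S(q)>\varepsilon\}$ the conditional probability of reaching $\varepsilon$ during $[q,q+T]$ is at most $\varepsilon(1/S(q)+CT)$. Letting $\varepsilon\to0$, we see that $S$ stays positive after every rational time at which it is positive. Thus $S>0$ on $(0,\infty)$, and \eqref{sde} holds on $[q,t]$ whenever $0<q<t$. Now let $q\downarrow0$, using monotone convergence for the drift integral.
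\end{proof}

We can now prove Theorem 3.3 of \cite{RS16}.

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1)$ and $\beta>0$. Let $K_n(\cdot)$ be the chain \eqref{chain}, or any birth-and-death chain on $\{1,\dots,n\}$ satisfying \eqref{rates}, and set
\[
\tilde K_n(t)=\frac{K_n(\lfloor n^{1+\alpha}t\rfloor)}{n^\alpha}.
\]
Let $S(\cdot)$ solve \eqref{sde}, with any initial law on $[0,\infty)$. If $\tilde K_n(0)\cdist S(0)$, then
\[
\tilde K_n(\cdot)\cdist S(\cdot)\qquad\text{in }C_{[0,\infty)}([0,\infty)).
\]
\end{theorem}

\begin{proof}
Write $G_k=G(s_k)$. Starting from $w_0=0$, define $w_k$ and $y_k$ by
\begin{equation}\label{recursion}
u_kw_k-d_kw_{k-1}=\frac{1-G_k^2}{n},\qquad\quad y_k=\frac{w_0+\dots+w_{k-1}}{n^\alpha}.
\end{equation}
(If $u_k=0$, put $w_k=1$. By \eqref{rates} this does not occur for $s_k\le R$ and large $n$.) Then $w_k>0$ for $k\ge1$, so $y_1<\dots<y_n$, and $Y_n(m)=y_{K_n(m)}$ is a Markov chain.

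We first show that
\begin{equation}\label{close}
w_k=G_k+o(1),\qquad\quad y_k=\Phi(s_k)+o(1).
\end{equation}
In terms of $e_k=w_k-G_k$, the recursion reads
\[
u_ke_k=d_ke_{k-1}+(u_k-d_k)\rho_k,\qquad
\rho_k=\frac{1-G_k^2-nd_k(G_k-G_{k-1})}{n(u_k-d_k)}-G_k .
\]
So $e_k$ is a convex combination of $e_{k-1}$ and $\rho_k$. As $e_0=0$, we get $|e_k|\le\max_{j\le k}|\rho_j|$. By \eqref{rates}, the continuity of $G'$ and \eqref{identities},
\[
nd_k(G_k-G_{k-1})=\alpha s_kG'(s_k)+o(1)=G_k(1-G_k)+o(1),
\]
and therefore $\rho_k=(1-G_k)s_k^{1/\alpha}/\beta-G_k+o(1)=o(1)$. This proves the first part of \eqref{close}. The second follows because $y_k$ is then, up to $o(1)$, a Riemann sum for $\Phi(s_k)$.

From $y_k$, the increment $\Delta$ of $Y_n$ equals $n^{-\alpha}w_k$ with probability $u_k$, equals $-n^{-\alpha}w_{k-1}$ with probability $d_k$, and is zero otherwise. By \eqref{rates}, \eqref{recursion} and \eqref{close}, we have $\|\Delta\|_\infty=o(1)$ and
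\begin{align*}
n^{1+\alpha}\,\E[\Delta]&=1-G_k^2=b(y_k)+o(1),\\
n^{1+\alpha}\,\E[\Delta^2]&=n^{1-\alpha}d_kw_{k-1}(w_k+w_{k-1})+n^{-\alpha}(1-G_k^2)w_k\\
&=2\alpha s_kG_k^2+o(1)=a(y_k)+o(1).
\end{align*}
Given $r$, choose $R$ with $\Phi(R)>r$. Since $y_k$ increases with $k$, \eqref{close} shows that $y_k\le r$ implies $s_k\le R$ for large $n$. All these estimates are therefore uniform over $y_k\le r$.

By \eqref{close} and the tightness of $\tilde K_n(0)$, we have $Y_n(0)\cdist\Phi(S(0))$. Hence (F2) and Proposition~\ref{prop:sde} give
\[
\tilde Y_n(\cdot):=Y_n(\lfloor n^{1+\alpha}\,\cdot\rfloor)\cdist\Phi(S(\cdot)),
\]
and $\Phi^{-1}(\tilde Y_n(\cdot))\cdist S(\cdot)$ by continuous mapping. Finally, $\sup_{t\le T}\tilde Y_n(t)$ is tight for each $T$, and $\Phi^{-1}(y_k)-s_k\to0$ uniformly over $y_k\le r$. So $\sup_{t\le T}|\Phi^{-1}(\tilde Y_n(t))-\tilde K_n(t)|\to0$ in probability, which completes the proof.
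\end{proof}

An example shows why we use $y_k$ and not $\Phi(s_k)$. Take $\alpha=1/2$, $\beta=1$, and a smooth, compactly supported $f$ with $f(s)=s^3$ near the origin. The generator $A$ of \eqref{sde} gives $Af(s)=3+3s^2$ there, whereas the rescaled generator of the chain at $k=1$ gives
\[
n^{3/2}u_1\big(f(s_2)-f(s_1)\big)=7u_1\to7 .
\]
Thus the generators do not converge uniformly for every $f$ in the domain of $A$, contrary to a step in the original proof. The recursion \eqref{recursion} absorbs this discrepancy.

\section{Exact urn weights and nonuniform remainders}\label{sec:exact}

The proof of the theorem is complete. Since it uses only \eqref{rates}, it also settles two other ways of reading the remainders in \eqref{chain}.

The first is to keep the exact urn weights, of which \eqref{chain} contains an expansion. For a normalised generalised gamma prior with parameters $\alpha$ and $\lambda>0$, these are \citep{LMP07}
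\[
g_1(n,k)=\frac{I(n,k)}{n\,I(n-1,k)},\qquad g_0(n,k)=1-(n-\alpha k)g_1(n,k),
\]
where, with $\Gamma(\cdot\,;\cdot)$ the upper incomplete gamma function,
\[
I(n,k)=\sum_{i=0}^n\binom ni(-1)^i\lambda^{i/\alpha}\,\Gamma\Big(k-\frac i\alpha;\lambda\Big)
=\int_\lambda^\infty\big(1-(\lambda/x)^{1/\alpha}\big)^nx^{k-1}e^{-x}\,\d x .
\]
The corresponding chain, equation (11) of \cite{RS16}, has $u_n=d_1=0$ and otherwise
\begin{equation}\label{exact}
u_k=\Big(1-\frac{\alpha k}n\Big)g_0(n-1,k),\qquad
d_k=\frac{\alpha k}{n}\big(n-1-\alpha(k-1)\big)g_1(n-1,k-1).
\end{equation}

\begin{proposition}
The chain \eqref{exact} satisfies \eqref{rates}, and hence the conclusion of Theorem~\ref{thm:main}, with $\beta=\lambda^{1/\alpha}$.
\end{proposition}

\begin{proof}
By compactness, it suffices to show that whenever $n\to\infty$ and $s_k\to s\in[0,\infty)$,
\begin{equation}\label{sequential}
n^{1-\alpha}d_k\to\alpha s,\qquad n(u_k-d_k)\to\beta s^{-1/\alpha}\in(0,\infty].
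\end{equation}
Let $X$ have the Gamma$(k,1)$ law and put $Z=n\beta X^{-1/\alpha}$. Then
\[
\theta(n,k):=n\big(1-ng_1(n,k)\big)=\frac{\E[Z(1-Z/n)_+^{n-1}]}{\E[(1-Z/n)_+^{n-1}]}\in(0,n).
\]
If $s>0$, then $Z\to\beta s^{-1/\alpha}$ in probability. Both integrands are at most $1$, so $\theta(n,k)\to\beta s^{-1/\alpha}$. Moreover, $\theta(n,k)$ is the mean of a decreasing function of $x$ under the density proportional to the integrand of $I(n-1,k)$. Raising $k$ by one tilts this density by the increasing factor $x$, so $\theta(n,k)$ decreases in $k$. It follows that $\theta(n,k)\to\infty$ if $s=0$.

With $c_k$ as in the proof of Lemma~\ref{lem:rates}, \eqref{exact} becomes
\[
u_k=c_k+(1+o(1))\frac{\theta(n-1,k)}{n},\qquad
d_k=c_k\Big(1-\frac{1-\alpha}{n-\alpha k}\Big)\Big(1-\frac{\theta(n-1,k-1)}{n-1}\Big),
\]
the latter for $k\ge2$. In particular $0\le d_k\le c_k$, which gives \eqref{sequential} for $s=0$. For $s>0$ we have $d_k=c_k+o(n^{-1})$, and \eqref{sequential} follows again.
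\end{proof}

For $s>0$, the limit of $\theta(n,k)$ is the second order expansion of \cite{AFNT17}; see also \cite{AF17}. Note that \cite{RS16} use one letter for both $\lambda$ and $\beta$, whereas the computation above gives $\beta=\lambda^{1/\alpha}$. For $\alpha=1/2$ the drift is proportional to $s^{-2}$, as in \eqref{sde}, and not to $s^{-1}$ as stated in Theorem 4.1 of \cite{RWF13}.

The second reading is that the remainders in \eqref{chain} are uniform only for $s_k$ in compact subsets of $(0,\infty)$, with nothing assumed near the origin. The state $1$ could then be absorbing, so convergence from $S(0)=0$ may fail. It still holds whenever $S(0)>0$ almost surely. Indeed, the proof of Lemma~\ref{lem:rates} gives \eqref{rates} on those compact sets, and hence on $\varepsilon_n\le s_k\le R$ if $\varepsilon_n\to0$ slowly enough. Redefine $u_k=1$ and $d_k=0$ for $s_k<\varepsilon_n$. The modified chain satisfies \eqref{rates}, so Theorem~\ref{thm:main} applies to it. The two rescaled chains can be coupled to agree until they first fall below $\varepsilon_n$. The probability that this happens by time $T$ tends to zero, because $\min_{t\le T}S(t)>0$ by Proposition~\ref{prop:sde}.

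\end{document}
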